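\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Zc}{\mathfrak{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\obs}{\mathrm{obs}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{A quasi-polynomial barrier for linear models\\ with informative and accidental missing values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
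\maketitle

\begin{abstract}
A value can be missing for reasons tied to the data, or by accident, because a sensor fails. The minimax bounds of Ayme, Boyer, Dieuleveut and Scornet for linear prediction do not separate these causes. They depend only on the law of the missing pattern, and require exponentially many samples in the dimension $d$ when this law is Bernoulli. We determine how far they can be improved when some of the missing values are accidental. In our model, a Bernoulli pattern that may depend arbitrarily on the data is overlaid with independent failures. At any fixed failure rate, $d^{O(\log d)}$ samples suffice to compete with the best pattern-by-pattern linear predictor, under moment conditions alone and even if its coefficients are exponentially large. We then construct linear models with bounded covariates for which $d^{\Omega(\log d)}$ samples are necessary. For non-degenerate covariates we also find the exact exponent of the minimax rate, which is attained by a weighted least-squares estimator.
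\end{abstract}

\section{Introduction}

The empty cells of a data set rarely have a single cause. In a medical register, some tests are never ordered because the patient looks healthy, while others are ordered and then lost. The first kind of missingness is informative and hard to model. The second is Missing Completely At Random (MCAR) in the terminology that goes back to \citet{rubin}. The register usually does not say which is which, so the mechanism as a whole is classified as Missing Not At Random (MNAR).

For prediction, this classification is expensive. \citet{ayme22} bound the excess risk of pattern-by-pattern least squares through the complexity $\mathfrak{C}_p(\tau)=\sum_m p_m\wedge\tau$ of the pattern distribution $p$. They prove an upper bound of order $\mathfrak{C}_p(d/n)$, up to logarithms and an approximation error, and a minimax lower bound of order $\mathfrak{C}_p(1/n)$. In their Bernoulli model with a fixed missing rate, both quantities equal one until $n$ is exponential in $d$. They conclude by asking which assumptions on the missing patterns would allow better guarantees.

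A candidate appears among their own examples. In their database merge model, the pattern is the union of a hospital protocol and of random measurement failures. Their analysis uses this description only to compute $p$, so failures can only be charged for the new patterns they create. But failures that are independent of the data also force neighbouring patterns to carry similar regression problems. We measure how much this helps.

\textbf{Related work.}
The pattern-by-pattern structure of the Bayes predictor is studied by \citet{lemorvan}. Information can be shared across patterns by assuming that their coefficients are close \citep{stempfle}, or that patterns fall into cells with a common regression function \citep{penn}. \citet{ayme23} analyze zero imputation under MCAR. We make no such assumption on the regression functions, and allow MNAR data. The realizable contamination model of \citet{ma} also lies between MCAR and MNAR, and \citet{caramanis} prove exponential lower bounds in it for partially observed records. There, a fraction of the \emph{records} is MNAR and the goal is to estimate a parameter. Here every record is subject to both mechanisms and the goal is to predict.

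Our point of view is that of smoothed analysis \citep{spielman,chandra}, and the estimator of Section~\ref{sec:explicit} adapts the low-degree algorithm of \citet{lmn}. The general upper bound borrows recursive preconditioning from \citet{kamath} and outlier removal from \citet{dunagan}. It counts large eigenvalues by traces, as in \citet{abs}, using a discrete form of the trace domination of \citet{hess}. The lower bound uses a classical eigenvalue argument for Gaussian processes \citep{micchelli}.

\textbf{Contributions.}
Let $\lambda$ be the proportion of missing entries at which no failure occurred, and let $r=\log d/\log(1/\lambda)$. We show that $r$ governs the Bernoulli model. First, we analyze an explicit estimator that pools all patterns (Section~\ref{sec:explicit}). Second, we give a bound for any protocol distribution that needs no conditioning assumption (Section~\ref{sec:general}). Third, we prove lower bounds (Section~\ref{sec:minimax}). At fixed rates, the number of samples needed for constant accuracy lies between
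\[
d^{(1-o(1))r}\qquad\text{and}\qquad d^{(4+o(1))r},
\]
and the minimax rate for non-degenerate covariates is $n^{-(1+o(1))/r}$ over a wide range of $n$. The sample complexity stays superpolynomial even when a nearly perfect predictor just copies one observed covariate on each pattern. All proofs are in the appendix.

\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\M=\{0,1\}^d$, and $|m|$ for the number of ones in $m\in\M$. The Frobenius norm is $\|\cdot\|_F$ and the semidefinite order is $\preceq$. The symbol $\lesssim$ hides a universal constant, and $T_Lf=(-L)\vee f\wedge L$.

\section{Two causes of missingness and their consequence on the regression problems}

\subsection{Setting}

Let $(X,Y)\in\R^d\times\R$, with $d\ge2$, and let $M\in\M$ be the missing pattern: $M_j=1$ when $X_j$ is missing. We observe $n$ independent copies of $(Z,Y)$, where $Z=(X_{\obs(M)},M)$. The risk is $R(f)=\E(Y-f(Z))^2$, the Bayes predictor is $f^\star(Z)=\E[Y|Z]$, and the excess risk is $\Ex(f)=R(f)-R(f^\star)$.

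\begin{assumption}[Accidental failures]\label{ass:fail}
$M_j=P_j\vee N_j$ for all $j$, where the \emph{protocol} $P\in\M$ has law $q$, and the \emph{failures} $N\sim\mathcal{B}(\eta)^{\otimes d}$ are independent of $(X,Y,P)$.
\end{assumption}

\begin{assumption}[Moments]\label{ass:mom}
$\E Y^4\le1$, and $\E X_j^2\le 1$ for all $j$.
\end{assumption}

Neither $P$ nor $N$ is observed, and the dependence between $P$ and $(X,Y)$ is arbitrary.

\begin{definition}
For $B\ge1$, let $\F_b(B)$ be the set of predictors equal to $\theta_0^{(m)}+\langle\theta^{(m)},X_{\obs(m)}\rangle$ on each pattern $m$, with $|\theta_0^{(m)}|+\|\theta^{(m)}\|_1\le B$. Let $A_B=\min_{f\in\F_b(B)}\Ex(f)$. For a class of laws $\mathcal{P}$, set
\[
\mathfrak{R}_n(\mathcal{P},B)=\inf_{\hat f}\sup_{\P\in\mathcal{P}}\big\{\E[\Ex(\hat f)]-A_B\big\}.
\]
Let $\mathcal{P}_{q,\eta}$ be the class of laws satisfying Assumptions~\ref{ass:fail} and~\ref{ass:mom}. The sample complexity $n^\star(\delta,B)$ is the least $n\ge1$ such that $\mathfrak{R}_n(\mathcal{P}_{q,\eta},B)\le\delta$.
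\end{definition}

The radius $B$ plays the role of the Lipschitz constant in \citet[Assumption~10]{ayme22}, and $A_B$ that of their approximation error. As in their minimax analysis, the pattern distribution is fixed within the class.

\subsection{Bernoulli protocols}

\begin{assumption}[Bernoulli protocol]\label{ass:ber}
$q=\mathcal{B}(\epsilon)^{\otimes d}$, and $\epsilon,\eta\in(0,1/2]$.
\end{assumption}

This restricts only the marginal law of $P$. The pattern then has law $p=\mathcal{B}(\mu)^{\otimes d}$ with $\mu=\epsilon+\eta-\epsilon\eta$. Hence $\mathfrak{C}_p$ does not see how $\mu$ is split between the two causes, and $\mathfrak{C}_p(1/n)=1$ for all $n\le(\mu\vee(1-\mu))^{-d}$. The split is measured by
\[
\lambda:=\P(N_j=0\,|\,M_j=1)=\frac{\epsilon(1-\eta)}{\mu}=1-\frac{\eta}{\mu},
\qquad r:=\frac{\log d}{\log(1/\lambda)} .
\]
For $I\subset[d]$, let $\chi_I(m)=\prod_{j\in I}(m_j-\mu)/\sqrt{\mu(1-\mu)}$, and define $\psi_I$ in the same way with $\epsilon$ in place of $\mu$. These are orthonormal bases of $L^2(p)$ and $L^2(q)$. The pairs $(P_j,M_j)$ are independent, and each consists of two binary variables with correlation $\sqrt\lambda$. Therefore
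\begin{equation}\label{eq:spectrum}
\E[\psi_I(P)\,|\,M]=\lambda^{|I|/2}\chi_I(M).
\end{equation}
Every conditional moment of $(X,Y)$ given $M$ is thus close to a low-degree polynomial in $M$.

\section{An explicit bound on excess risk}\label{sec:explicit}

Let $D=d+2$ and $U=(1,X,Y)\in\R^D$. Write $U_m=\Pi_mU=(1,X_{\obs(m)},Y)$, where $\Pi_m$ selects coordinates, and let $\Sigma(m)=\E[U_mU_m^\top|M=m]$. On pattern $m$, a linear predictor has risk $v^\top\Sigma(m)v$, where $v=(-\theta_0,-\theta,1)$.

Let $\tilde U_i$ be the $i$-th training copy of $U$, with missing entries set to zero. For $k\ge1$, define
\[
\hat\Sigma(m)=\Big[\frac1n\sum_{i=1}^nW_k(m,M_i)\,\Pi_m\tilde U_i\tilde U_i^\top\Pi_m^\top\Big]_+,
\qquad W_k(m,m')=\sum_{|I|\le k+1}\chi_I(m)\chi_I(m'),
\]
where $[\cdot]_+$ is the projection on the semidefinite cone. Let $\hat f^{(k)}\in\F_b(B)$ minimize $v^\top\hat\Sigma(m)v$ on each pattern. Each weight is a sum of elementary symmetric polynomials and costs $O(dk)$ operations. A prediction then requires one convex quadratic program.

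\begin{assumption}[Regular design]\label{ass:reg}
$\E[U_j^4|M]\le1$ for all $j\in[D]$. For all $m$, the second moment matrix of $(1,X_{\obs(m)})$ given $M=m$ has eigenvalues at least $1/\kappa$, where $\kappa\in[1,\infty]$.
\end{assumption}

\begin{theorem}\label{thm:explicit}
Under Assumptions~\ref{ass:fail}, \ref{ass:ber} and~\ref{ass:reg},
\[
\E[\Ex(\hat f^{(k)})]\le A_B+4(B+1)^2\big(\Delta_k\wedge\kappa\Delta_k^2\big),
\qquad \Delta_k^2:=D^2\Big(\lambda^k+\frac{(d+1)^{k+1}}{n}\Big).
\]
\end{theorem}

For fixed rates and polynomial $B$, a degree $k$ of order $\log d$ makes the last term small with $n=d^{O(\log d)}$. At such sample sizes the test pattern has almost never been seen in training, so a separate regression on each pattern has no data to use.

\section{Main result: a quasi-polynomial sample complexity}

\subsection{A bound for every protocol distribution}\label{sec:general}

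Theorem~\ref{thm:explicit} needs a degree of order $\log B$, and nearly collinear covariates can make $B$ exponentially large. The next result shows that this does not bring back the curse of dimensionality. Let $1=\lambda_1\ge\lambda_2\ge\cdots$ be the squared singular values of the operator $g\mapsto\E[g(P)|M]$ from $L^2(q)$ to $L^2(p)$, and let
\[
\Zc(\ell):=\sum_i\lambda_i^\ell .
\]
Without failures, $\Zc(\ell)$ is the number of possible patterns.

\begin{theorem}\label{thm:general}
There is a universal constant $C$ such that, for all $q$ and $\eta$, all $B\ge1$ and $\delta\in(0,1]$, and every integer $\ell\ge1$,
\[
n^\star(\delta,B)\le\Zc(\ell)\left(\frac{Cd\log^2(eB)}{\delta^4}\right)^{4\ell+3}.
\]
\end{theorem}

The proof whitens the data repeatedly, with a different matrix on each pattern. This destroys the polynomial structure in~\eqref{eq:spectrum}, but the bound given by $\Zc(\ell)$ on the number of large singular values survives. The estimator minimizes the empirical risk over a finite class built from $q$ and $\eta$. We do not claim that it is efficiently computable.

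\subsection{Examples}

\subsubsection{Example 1: Few protocols}
If $P$ takes $h$ values, as in the database merge model, then $\Zc(1)\le h$. So $h\cdot\mathrm{poly}(d,\log B,1/\delta)$ samples suffice at every failure rate. The bound $\mathfrak{C}_p(d/n)$ can require exponentially many, already for $h=1$.

\subsubsection{Example 2: The Bernoulli model}
Under Assumption~\ref{ass:ber} there are $2^d$ protocols, and at fixed rates the mutual information between $P$ and $M$ is of order $d$. Nevertheless, \eqref{eq:spectrum} gives $\Zc(\ell)=(1+\lambda^\ell)^d$, which is at most $e$ for $\ell=\lceil r\rceil$. After enlarging $C$,
\begin{equation}\label{eq:upper}
n^\star(\delta,B)\le\big(Cd\log^2(eB)/\delta^4\big)^{4r+7}.
\end{equation}
For fixed $\epsilon,\eta,\delta$, this is $d^{O(\log d)}$ whenever $\log B$ is polynomial in $d$.

\subsection{Minimax aspects}\label{sec:minimax}

By~\eqref{eq:spectrum}, a single conditional moment is approximated to fixed accuracy at a degree that does not depend on $d$. One might therefore expect a better analysis to give a polynomial sample complexity. This is false, even for the following laws. Call $\P\in\mathcal{P}_{q,\eta}$ a \emph{bounded linear model} if $X\in[-1,1]^d$ and $Y=\beta^\top X+\xi$, where $\xi\sim\mathcal{N}(0,1/4)$ is independent of $(X,P,N)$ and $|\beta^\top X|\le1/2$. In such a model, the zero predictor has excess risk at most $1/4$.

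\begin{theorem}\label{thm:lower}
Fix $a\in(0,1)$ and let $d\to\infty$ under Assumption~\ref{ass:ber}. The rates $\epsilon,\eta\in[d^{-a},1/2]$ and the integers $k,n\ge1$ may depend on $d$. Suppose that $k\log(1/\lambda)\le d^{(1-a)/5}$, and let
\[
n_k:=\Big(\frac{\epsilon d}{8k}\Big)^k .
\]
In each case below, for $d$ large and every estimator $\hat f$, there is a bounded linear model with the stated properties. The $o(1)$ terms do not depend on $\hat f$.
\begin{enumerate}
\item[(i)] If $n=o(\lambda^{2k}n_k)$: the Bayes predictor lies in $\F_b(d)$, Assumption~\ref{ass:reg} holds with $\kappa=4d^2$, and $\E[\Ex(\hat f)]\ge\lambda^k/10$.
\item[(ii)] If $n=o(n_k/d^2)$ and $\lambda^kd\to\infty$: $A_{\sqrt d}=o(1)$ and $\E[\Ex(\hat f)]\ge1/4-o(1)$.
\item[(iii)] If $n=o(n_k/d^2)$ and $\lambda^k\log d\to\infty$: $A_1=o(1)$ and $\E[\Ex(\hat f)]\ge1/4-o(1)$.
\end{enumerate}
\end{theorem}

In (ii) and (iii), half of the covariates are copies of the signal, each multiplied by the sign of its own random polynomial of degree $k$ in $P$. With too few samples these signs cannot be predicted, and the covariates are useless. An oracle that knows the polynomials can evaluate them at $M$ instead of $P$. This gives an advantage of only about $\lambda^{k/2}$ on each sign, but a linear predictor can add up order $d$ such advantages. In (iii), the oracle copies the one covariate whose sign is the most certain. Since the approximation error vanishes, these cases also rule out bounds with a constant factor in front of $A_B$.

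\begin{corollary}[Sample complexity]\label{cor:sample}
Under Assumption~\ref{ass:ber}, fix $\delta\in(0,1/4)$ and let $\sqrt d\le B\le\exp(d^{o(1)})$.
\begin{enumerate}
\item For fixed $\epsilon$ and $\eta$,
\[
d^{(1-o(1))r}\le n^\star(\delta,B)\le d^{(4+o(1))r},
\qquad n^\star(\delta,1)\ge d^{(1-o(1))\frac{\log\log d}{\log(1/\lambda)}} .
\]
\item For fixed $a\in(0,1)$, for $\epsilon,\eta\in[d^{-a},1/2]$ and for $d$ large,
\[
d^{(1-a)r/4-4}\le n^\star(\delta,B)\le d^{5r+8}.
\]
\end{enumerate}
\end{corollary}

In the range of the second statement, the sample complexity is polynomial if and only if $\lambda\le d^{-c}$ for some constant $c>0$. For instance, a fixed failure rate makes $d^{0.99}$ informative missing values per record affordable. In the other direction, for fixed $\epsilon$, a vanishing failure rate $\eta=d^{-a}$ already gives $\log n^\star$ of order $d^a\log^2d$, which is $o(d)$.

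For regular designs, the upper and lower bounds agree on the constant in the exponent.

\begin{corollary}[Minimax rate]\label{cor:rate}
Under Assumption~\ref{ass:ber}, fix $\epsilon$ and $\eta$. Let $\kappa\ge4d^2$ and $B\ge d$ be at most polynomial in $d$, and let $\mathcal{P}$ be the set of laws in $\mathcal{P}_{q,\eta}$ satisfying Assumption~\ref{ass:reg}. If $\log n/\log^2d\to\infty$ and $\log n\le d^{o(1)}$, then
\[
\mathfrak{R}_n(\mathcal{P},B)=n^{-(1+o(1))/r}.
\]
This rate is attained by $\hat f^{(k)}$ for a suitable $k$. It is unchanged if $\mathcal{P}$ is restricted to bounded linear models with $f^\star\in\F_b(B)$.
\end{corollary}

Throughout this range, $\mathfrak{C}_p(1/n)=1$. There is no conflict with the lower bound of \citet{ayme22}, whose class does not impose Assumption~\ref{ass:fail}.

\section{Conclusion}

The law of the missing pattern does not by itself determine the difficulty of prediction. In the Bernoulli model, any fixed share of accidental missing values lowers the sample complexity from exponential to $d^{\Theta(\log d)}$, and no estimator can lower it further. The benchmark is the best linear predictor given the observed pattern. Deleting entries on purpose would change this benchmark, so it gives no free improvement.

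Two gaps remain. The constant in the first statement of Corollary~\ref{cor:sample} is located only between $1$ and $4$. For bounded $B$, our results place the exponent of $d$ between the orders $\log\log d$ and $\log d$.

\appendix

\section{Proof of Theorem~\ref{thm:explicit}}

By Assumption~\ref{ass:fail}, $U$ and $M$ are independent given $P$. We use this here and in Appendix~\ref{app:general}.

\textbf{Step 1: Estimation of the moments.}
Fix $j,l\in[D]$. Let $\tilde U$ be $U$ with missing entries set to zero, and let $g(P)=\E[U_jU_l|P]$, so that $\E g(P)^2\le1$. Then
\[
\phi(m):=\E[\tilde U_j\tilde U_l|M=m]=o_{jl}(m)\,\E[g(P)|M=m],
\]
where $o_{jl}(m)\in\{0,1\}$ indicates that both coordinates are observed. The function $o_{jl}$ is a polynomial of degree at most $2$. By~\eqref{eq:spectrum}, the second factor is within squared $L^2(p)$ distance $\lambda^k$ of a polynomial of degree at most $k-1$. So $\phi$ is within squared distance $\lambda^k$ of its projection on the span of $\{\chi_I:|I|\le k+1\}$.

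The weights $W_k$ estimate each coefficient $\E[\chi_I(M)\tilde U_j\tilde U_l]$ of this projection by its empirical mean. By Assumption~\ref{ass:reg}, each mean has variance at most $1/n$, and there are at most $(d+1)^{k+1}$ of them. Extracting a submatrix and applying $[\cdot]_+$ cannot increase the Frobenius error. Summing over $j$ and $l$ gives
\begin{equation}\label{eq:frob}
\E\|\hat\Sigma(M)-\Sigma(M)\|_F^2\le\Delta_k^2 .
\end{equation}

\textbf{Step 2: From moments to risk.}
Fix $m$ and drop it from the notation. Let $v$ and $\hat v$ be the constrained minimizers for $\Sigma$ and $\hat\Sigma$. Put $h=\hat v-v$ and $e=\hat v^\top\Sigma\hat v-v^\top\Sigma v$. Optimality of $\hat v$ gives
\[
e\le -h^\top(\hat\Sigma-\Sigma)(v+\hat v)\le2(B+1)\|h\|_2\|\hat\Sigma-\Sigma\|_F .
\]
We have $\|h\|_2\le2B$. Moreover, $v$ is optimal over a convex set and the last coordinate of $h$ is zero, so $e\ge h^\top\Sigma h\ge\|h\|_2^2/\kappa$. Hence
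\[
e\le4(B+1)^2\big(\|\hat\Sigma-\Sigma\|_F\wedge\kappa\|\hat\Sigma-\Sigma\|_F^2\big).
\]
Take expectations and apply~\eqref{eq:frob}. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

We write $u$ for a value of $P$, and consider only pairs $(m,u)$ of positive probability.

\subsection{A key lemma on covering numbers}

\begin{lemma}\label{lem:cover}
Let $\mathbb{V}$ and $(\mathbb{V}_m)_m$ be Euclidean spaces, and let $\Phi_{m,u}:\mathbb{V}\to\mathbb{V}_m$ be arbitrary linear maps of norm at most one. Define $(\T g)(m)=\E[\Phi_{m,P}\,g(P)|M=m]$. For $\omega\in(0,1)$ and any integer $\ell\ge1$, the set $\{\T g:\E\|g(P)\|^2\le1\}$ has an $\omega$-net in $L^2(p)$ of log-cardinality at most
\[
\dim(\mathbb{V})\,\Zc(\ell)\,(2/\omega)^{2\ell}\log(1+4/\omega).
\]
\end{lemma}

\begin{proof}
Let $\Lambda_{mu}=\P(M=m,P=u)/\sqrt{p_mq_u}\ge0$, so that $\tr(\Lambda^\top\Lambda)^\ell=\Zc(\ell)$. In orthonormal coordinates, $\T$ is the block matrix with blocks $\Lambda_{mu}\Phi_{m,u}$. Expand $\tr(\T^*\T)^\ell$ over the closed walks $u_1,m_1,\dots,u_\ell,m_\ell,u_1$. Each term equals the corresponding non-negative term of $\tr(\Lambda^\top\Lambda)^\ell$, multiplied by the trace of a contraction of $\mathbb{V}$. Therefore
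\[
\tr(\T^*\T)^\ell\le\dim(\mathbb{V})\Zc(\ell).
\]
The number $\nu$ of singular values of $\T$ above $\omega/2$ is thus at most $\dim(\mathbb{V})\Zc(\ell)(2/\omega)^{2\ell}$. By Jensen's inequality, $\|\T\|\le1$. So the set to be covered lies within $\omega/2$ of the unit ball of a $\nu$-dimensional space. That ball has an $\omega/2$-net of size at most $(1+4/\omega)^\nu$.
\end{proof}

\subsection{Construction and analysis of the estimator}

Set
\[
s=\frac{\delta}{14},\qquad \tau=\Big\lceil\log_2\frac{2B^2}{s}\Big\rceil,\qquad
\alpha=\frac{s^2}{3\tau},\qquad L=s^{-1/2},\qquad \omega=\frac{s\alpha^{5/2}}{2D^2}.
\]

\textbf{Step 1: A finite class that depends only on the law of $(M,P)$.}
We build a tree of depth $\tau$. A node is a pair $(\Gamma,E)$, where each $\Gamma(m)$ is a positive definite matrix of the size of $\Sigma(m)$, and $E$ is a set of pairs $(m,u)$. At the root, $\Gamma(m)=I$ and $E$ contains all pairs. Given a node, define
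\[
V(u)=\E\big[\Pi_M^\top\Gamma(M)^{-1}\Pi_M\ind_{(M,u)\in E}\,\big|\,P=u\big],
\qquad H(m,u)=\Gamma(m)^{-1/2}\Pi_m\big(V(u)^+\big)^{1/2},
\]
where $V^+$ is the pseudo-inverse. For $(m,u)\in E$, the range of $V(u)$ contains that of $\Pi_m^\top$, so
\begin{equation}\label{eq:factor}
H(m,u)V(u)^{1/2}=\Gamma(m)^{-1/2}\Pi_m .
\end{equation}
Let $E'=\{(m,u)\in E:\|H(m,u)\|_F^2\le D/\alpha\}$. We have
\[
\E\big[\|H(M,P)\|_F^2\ind_{(M,P)\in E}\big]=\E\tr\big(V(P)^+V(P)\big)\le D,
\]
so Markov's inequality gives
\begin{equation}\label{eq:lossE}
\P\big((M,P)\in E\setminus E'\big)\le\alpha .
\end{equation}
For a function $\Xi$ with values in the symmetric $D\times D$ matrices, let
\[
(\T\Xi)(m)=\E\big[\ind_{(m,P)\in E'}\,H(m,P)\,\Xi(P)\,H(m,P)^\top\,\big|\,M=m\big].
\]
On $E'$, the map $\Xi\mapsto H\Xi H^\top$ has norm at most $D/\alpha$ for the Frobenius norm. Since $\omega\cdot(D/\alpha)\cdot(2D/\alpha)=s\sqrt\alpha$, Lemma~\ref{lem:cover} provides an $s\sqrt\alpha$-net of $\{\T\Xi:\max_u\|\Xi(u)\|_F\le2D/\alpha\}$. Apply $[\cdot]_+$ to the values of each element of the net. This does not increase its distance to any function with positive semidefinite values. For each resulting $\hat C$, the node has the child
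\[
\big(\Gamma^{1/2}(\hat C+sI)\Gamma^{1/2},\ E'\big).
\]

For a leaf $(\Gamma,E)$, let $f_\Gamma$ be the linear predictor that, on each pattern $m$, minimizes $v^\top\Gamma(m)v$ over all $v$ with last coordinate $1$. Let $\mathcal{G}$ be the set of clipped predictors $T_Lf_\Gamma$. Then
\begin{equation}\label{eq:size}
\log|\mathcal{G}|\le\tau D^2\,\Zc(\ell)\,(2/\omega)^{2\ell}\log(1+4/\omega).
\end{equation}

\textbf{Step 2: Choice of a branch.}
Fix a law in $\mathcal{P}_{q,\eta}$. We choose a branch $(\Gamma_t,E_t)_{t\le\tau}$ and decreasing events $F_t\in\sigma(U,P)$ such that, with $\Omega_t=F_t\cap\{(M,P)\in E_t\}$,
\begin{equation}\label{eq:inv}
\E\big[U_M^\top\Gamma_t(M)^{-1}U_M\ind_{\Omega_t}\big]\le2D .
\end{equation}
For $t=0$, let $F_0$ be the whole space and use Assumption~\ref{ass:mom}.

Suppose that~\eqref{eq:inv} holds at depth $t$, and take $V$, $H$, $\T$ and $E_{t+1}=E_t'$ from Step~1. By conditional independence, the left side of~\eqref{eq:inv} equals $\E[U^\top V(P)U\ind_{F_t}]$. So the event $F_{t+1}=F_t\cap\{U^\top V(P)U\le2D/\alpha\}$ satisfies
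\begin{equation}\label{eq:lossF}
\P(F_t\setminus F_{t+1})\le\alpha .
\end{equation}
Let $\Xi(u)=V(u)^{1/2}\,\E[UU^\top\ind_{F_{t+1}}|P=u]\,V(u)^{1/2}$. Then $\|\Xi(u)\|_F\le\tr\Xi(u)\le2D/\alpha$. By~\eqref{eq:factor} and conditional independence,
\[
C_t:=\T\Xi=\Gamma_t^{-1/2}\Sigma_{t+1}\Gamma_t^{-1/2},
\qquad\text{where }\Sigma_{t+1}(m):=\E[U_mU_m^\top\ind_{\Omega_{t+1}}|M=m].
\]
Choose a child whose $\hat C_t$ satisfies $\E\|\hat C_t(M)-C_t(M)\|_F^2\le s^2\alpha$. The left side of~\eqref{eq:inv} at depth $t+1$ is then
\[
\E\tr\big[(\hat C_t(M)+sI)^{-1}C_t(M)\big]
\le D+\frac{\sqrt D}{s}\,\E\|C_t(M)-\hat C_t(M)\|_F\le2D .
\]
This completes the induction.

\textbf{Step 3: Risk of the leaf.}
Call $m$ good if $\|\hat C_t(m)-C_t(m)\|_F\le s$ for all $t<\tau$. By Markov's inequality, \eqref{eq:lossE} and~\eqref{eq:lossF}, the event $\Omega_*=\Omega_\tau\cap\{M\text{ is good}\}$ has probability at least $1-3\tau\alpha=1-s^2$.

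At a good pattern, $C_t\preceq\hat C_t+sI\preceq C_t+2sI$. Conjugating by $\Gamma_t^{1/2}$ and using $\Sigma_{t+1}\preceq\Sigma$ gives $\Sigma_{t+1}\preceq\Gamma_{t+1}\preceq\Sigma+2s\Gamma_t$. Since $s\le1/4$, iteration yields
\[
\Sigma_\tau(m)\preceq\Gamma_\tau(m)\preceq(1+4s)\Sigma(m)+2^{-\tau}I .
\]
Let $f^\circ$ minimize $R$ over $\F_b(B)$. Its vectors $v$ satisfy $\|v\|_2^2\le2B^2$, and $R(f^\circ)\le\E Y^2\le1$. By definition of $f=f_{\Gamma_\tau}$,
\[
\E\big[(Y-f(Z))^2\ind_{\Omega_*}\big]\le(1+4s)R(f^\circ)+2^{1-\tau}B^2\le R(f^\circ)+5s .
\]
Clipping can only reduce the error when $|Y|\le L$. Hence
\[
(Y-T_Lf)^2\le(Y-f)^2\ind_{\Omega_*}+4L^2\ind_{\Omega_*^c}+4Y^2\ind_{|Y|>L}.
\]
The last two terms each have mean at most $4s$, because $\P(\Omega_*^c)\le s^2$ and $\E Y^4\le1$. So $R(T_Lf)\le R(f^\circ)+13s$.

\textbf{Step 4: Empirical risk minimization.}
Let $\hat f$ minimize the empirical risk over $\mathcal{G}$. The functions $g^2-2Yg$, for $g\in\mathcal{G}$, have the envelope $L^2+2L|Y|$, whose $L^2$ norm is at most $3/s$. Symmetrization and the maximal inequality for finitely many Rademacher sums give
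\[
\E R(\hat f)-\min_{g\in\mathcal{G}}R(g)\le\frac{12}{s}\sqrt{\frac{2\log(2|\mathcal{G}|)}{n}} .
\]
This is at most $s$ when $n\ge288s^{-4}\log(2|\mathcal{G}|)$, and then $\E[\Ex(\hat f)]\le A_B+\delta$.

Finally, let
\[
Q=\sqrt{2/\omega}=2D(3\tau)^{5/4}s^{-3}\lesssim d\log^2(eB)/\delta^4 .
\]
We have $\tau D^2s^{-4}\le Q^2$ and $\log(1+4/\omega)\le2Q$. So~\eqref{eq:size} shows that $n^\star(\delta,B)\lesssim\Zc(\ell)Q^{4\ell+3}$. \qed

\section{Proofs for Section~\ref{sec:minimax}}

\subsection{Preliminary lemmas}

We work under the conditions of Theorem~\ref{thm:lower}. For non-constant $u\in\M$, let $\bar u=|u|/d$ and
\[
w(u)=\frac{(u_j-\bar u)_{j\in[d]}}{\sqrt{d\,\bar u(1-\bar u)}} .
\]
This is a unit vector whose coordinates sum to zero. For constant $u$, let $w(u)$ be any fixed vector with these two properties. Let $K(u,u')=\langle w(u),w(u')\rangle^k$, and let
\[
G(u)=\langle\gamma,w(u)^{\otimes k}\rangle,
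\]
where $\gamma$ is a standard Gaussian tensor. The process $G$ has covariance $K$. By Sheppard's formula,
\[
\E[\sign G(u)\sign G(u')]=\varrho(u,u'):=\tfrac2\pi\arcsin K(u,u').
\]
Put $\rho=\frac2\pi\arcsin(\lambda^{k/2})\ge\frac2\pi\lambda^{k/2}$. Let $J_1=[\lfloor d/2\rfloor]$, $J_2=[d]\setminus J_1$ and $O=J_2\cap\obs(M)$.

The first lemma says that $G(M)$ is correlated with $G(P)$ by an almost deterministic amount.

\begin{lemma}\label{lem:typical}
There is an event $\Omega\in\sigma(P,M)$ with $\P(\Omega^c)=o(\lambda^k)$ on which $\sum_{j\in J_1}P_j\ge1$, $|O|\ge d/16$, and, uniformly,
\[
K(P,M)=(1+o(1))\lambda^{k/2},\qquad\varrho(P,M)=(1+o(1))\rho .
\]
\end{lemma}

\begin{proof}
Let $(c_1,c_2,c_3)=(|P|,|M|-|P|,d-|M|)$. Since $P\le M$ coordinatewise, a direct computation gives, for $c_1,c_3>0$,
\[
\log K(P,M)=-\frac k2\Big[\log\Big(1+\frac{c_2}{c_1}\Big)+\log\Big(1+\frac{c_2}{c_3}\Big)\Big].
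\]
The counts are binomial, with means $\epsilon d$, $(1-\epsilon)\eta d$ and $(1-\epsilon)(1-\eta)d$, all at least $d^{1-a}/4$. At these means, the bracket equals $\log(1/\lambda)$.

Let $t=d^{-(1-a)/4}$. Let $\Omega$ be the event that each $c_i$ is within a factor $e^{t}$ of its mean and that the conditions on $J_1$ and $O$ hold. Since $\E|O|\ge d/8$, Chernoff bounds give $\P(\Omega^c)\lesssim\exp(-c\,d^{(1-a)/2})$ for some constant $c>0$. This is $o(\lambda^k)$ by the condition on $k$.

By concavity, $\log(1+xy)/\log(1+x)$ lies between $1\wedge y$ and $1\vee y$ for $x,y>0$. So on $\Omega$ the bracket is within a factor $e^{2t}$ of $\log(1/\lambda)$. As $tk\log(1/\lambda)\to0$, the claim on $K$ follows. The claim on $\varrho$ follows because $\arcsin(x)/x$ is uniformly continuous and at least $1$ on $(0,1]$.
\end{proof}

The second lemma says that the sign of $G$ at a new protocol cannot be predicted, even if all protocols are revealed. From now on, $P^1,\dots,P^n$ denote the training protocols.

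\begin{lemma}\label{lem:unpred}
Let $P,P^1,\dots,P^n$ be independent with law $q$, and independent of $G$. Then
\[
b:=\E\big[\sign G(P)\,\big|\,P,(P^i,G(P^i))_{i\in[n]}\big]
\qquad\text{satisfies}\qquad\E b^2\le6\sqrt{n/n_k}.
\]
\end{lemma}

\begin{proof}
Let $P'$ be an independent copy of $P$, and let $W=\sum_jw_j(P)(P'_j-\epsilon)$. Hoeffding's inequality gives $\P(|W|>x)\le2e^{-2x^2}$, so $\E W^{2k}\le2^{1-k}k!\le k^k$. When $\epsilon/2\le\bar P'\le3/4$, we have $\langle w(P),w(P')\rangle^2\le8W^2/(\epsilon d)$. This condition fails with probability at most $2e^{-\epsilon d/8}$, which is at most $1/n_k$ because $e^{-x}\le(k/(ex))^k$. Hence
\[
\E K(P,P')^2\le2/n_k .
\]

Write $\varphi(u)=w(u)^{\otimes k}$. Let $\Pi$ be the orthogonal projection on the span of $\varphi(P^1),\dots,\varphi(P^n)$, and let $z=\|\Pi\varphi(P)\|^2$. We have $\|\Pi\|_F\le\sqrt n$ and $\|\E\varphi(P)\varphi(P)^\top\|_F^2=\E K(P,P')^2$. By the Cauchy--Schwarz inequality,
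\[
\E z=\E\big\langle\Pi,\E\varphi(P)\varphi(P)^\top\big\rangle\le\sqrt{2n/n_k}.
\]
Under the conditioning in the statement, $G(P)$ is Gaussian with mean $g=\langle\gamma,\Pi\varphi(P)\rangle$ and variance $1-z$. So $b^2\le g^2/(1-z)$ when $z<1$. Since $\E g^2=\E z$,
\[
\E b^2\le\P(z>1/2)+2\E g^2\le4\E z\le6\sqrt{n/n_k}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Each model below is indexed by Gaussian processes, which are drawn once and shared by all observations. Expectations include this draw unless stated otherwise. Write $Y_0=\beta^\top X$. For every realization,
\begin{equation}\label{eq:excess}
\Ex(f)=\E(f(Z)-Y_0)^2-\E(f^\star(Z)-Y_0)^2 ,
\end{equation}
where the expectations are over the test point. Since $|f^\star|\le1/2$, clipping allows us to assume that $|\hat f|\le1/2$. The moment conditions in Assumptions~\ref{ass:mom} and~\ref{ass:reg} hold because $|X_j|\le1$ and $\E[Y^4|M]\le10/16$.

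\begin{proof}[Proof of (i)]
Let $S=\sign G(P)$, and let $\zeta_1,\dots,\zeta_d$ be fresh independent uniform signs. Take $\beta=(1,\dots,1)$ and
\[
X_j=\frac{\zeta_j}{2d}\quad\text{if }P_j=0,
\qquad
X_j=\frac1{|P|}\Big(\frac S2-\sum_{i:P_i=0}X_i\Big)\quad\text{if }P_j=1 .
\]
This is a bounded linear model, and $Y_0=S/2$ unless $P=0$. Given $M$, the observed covariates are independent of $P$ and equal to $\zeta_j/(2d)$. So Assumption~\ref{ass:reg} holds with $\kappa=4d^2$, and for each fixed $G$,
\[
f^\star(Z)=\tfrac12\E[S\ind_{P\ne0}|M,G]+\P(P=0|M)\sum_{j\in\obs(M)}X_j .
\]
This predictor belongs to $\F_b(d)$, since its intercept vanishes when $M=0$.

The prediction $\hat f(Z)$ is a function of $P$, of $(P^i,G(P^i))_{i\in[n]}$ and of independent randomness. By Lemma~\ref{lem:unpred} and the condition on $n$,
\[
\E(\hat f(Z)-Y_0)^2\ge\tfrac14(1-\E b^2)-\P(\Omega^c)\ge\tfrac14-o(\lambda^k).
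\]
On the other hand, $f^\star$ does at least as well as the predictor $\frac\rho2\sign G(M)$. By Lemma~\ref{lem:typical},
\[
\E(f^\star(Z)-Y_0)^2\le\tfrac14\big(1-2\rho\,\E\varrho(P,M)+\rho^2\big)+\P(\Omega^c)
=\tfrac14-(1+o(1))\tfrac{\rho^2}4 .
\]
By~\eqref{eq:excess}, the excess risk averaged over $G$ is at least $(\pi^{-2}-o(1))\lambda^k$. This exceeds $\lambda^k/10$ for $d$ large, so some realization of $G$ has the required property.
\end{proof}

\begin{proof}[Proof of (ii) and (iii)]
Let $(G_j)_{j\in J_2}$ be independent copies of $G$. For each observation, let $S$ be a fresh uniform sign. Take $\beta_j=\ind_{j\in J_1}$ and, with the convention $0/0=0$,
\[
X_j=\frac{S\,P_j}{2\sum_{i\in J_1}P_i}\quad(j\in J_1),
\qquad
X_j=\frac S2\,\sign G_j(P)\quad(j\in J_2).
\]
This is a bounded linear model, and $Y_0=S/2$ on $\Omega$. The observed coordinates in $J_1$ are all zero.

\textbf{Step 1: No estimator does better than zero.}
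Let $\mathcal{H}$ be generated by the training sample, the protocols $P^i$, all the values $G_j(P^i)$, the test pair $(P,N)$, and any randomness of the estimator. Given $\mathcal{H}$, the sign $S$ and the signs $\sigma_j=\sign G_j(P)$ are independent. The sign $S$ is uniform, and $\sigma_j$ has a mean $b_j$ to which Lemma~\ref{lem:unpred} applies. The prediction depends only on $\mathcal{H}$ and on the vector $S\sigma$.

Let $\nu_\pm$ be the law of $\pm\sigma$ given $\mathcal{H}$. Then
\begin{align*}
\E\big[\E[S|\mathcal{H},S\sigma]^2\,\big|\,\mathcal{H}\big]
&=\frac12\sum_x\frac{(\nu_+(x)-\nu_-(x))^2}{\nu_+(x)+\nu_-(x)}
\le\sum_x\Big(\sqrt{\nu_+(x)}-\sqrt{\nu_-(x)}\Big)^2\\
&=2\Big(1-\prod_{j\in J_2}\sqrt{1-b_j^2}\Big)\le2\sum_{j\in J_2}b_j^2 .
\end{align*}
The mean of the last sum is at most $6d\sqrt{n/n_k}=o(1)$. Hence
\begin{equation}\label{eq:blind}
\E(\hat f(Z)-Y_0)^2\ge\tfrac14-o(1).
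\end{equation}

\textbf{Step 2: An accurate linear predictor in case (ii).}
Let
\[
f_G(Z)=\frac1{\rho|O|}\sum_{j\in O}\sign(G_j(M))\,X_j ,
\]
with $f_G=0$ if $O$ is empty. Its coefficients have $\ell^1$ norm at most $1/\rho$, which is below $\sqrt d$ for $d$ large. Given $(P,M,S)$, the products $\sign G_j(M)\sign G_j(P)$ are independent signs with mean $\varrho(P,M)$. So on $\Omega$,
\[
\E\big[(f_G(Z)-Y_0)^2\,\big|\,P,M,S\big]
\le\frac14\Big(\frac{\varrho(P,M)}{\rho}-1\Big)^2+\frac1{4\rho^2|O|}=o(1),
\]
by Lemma~\ref{lem:typical} and because $\lambda^kd\to\infty$. The event $\Omega^c$ contributes at most $\P(\Omega^c)/\rho^2=o(1)$. Thus $\E(f_G(Z)-Y_0)^2=o(1)$.

\textbf{Step 3: An accurate linear predictor in case (iii).}
Let $j^*$ maximize $G_j(M)$ over $j\in O$, and let $f_G(Z)=X_{j^*}$, with $f_G=0$ if $O$ is empty. Then $f_G\in\F_b(1)$. On $\Omega$, the variable $G_{j^*}(M)$ is the maximum of at least $d/16$ independent standard Gaussians, so it exceeds $\sqrt{\log d}$ with probability $1-o(1)$. Given $P$, $M$ and $(G_j(M))_j$, the variable $G_{j^*}(P)$ is Gaussian with mean $K(P,M)G_{j^*}(M)$ and variance at most $1$. Since $\lambda^k\log d\to\infty$, this mean tends to infinity in probability. So $f_G(Z)=Y_0$ with probability $1-o(1)$, and again $\E(f_G(Z)-Y_0)^2=o(1)$.

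\textbf{Step 4: Choice of a realization.}
Let $B=\sqrt d$ in case (ii) and $B=1$ in case (iii). For each realization of $(G_j)$, both $A_B$ and the last term of~\eqref{eq:excess} are at most the mean squared distance from $f_G(Z)$ to $Y_0$. By~\eqref{eq:blind}, the expected excess risk of $\hat f$ therefore averages to at least $1/4-o(1)$ over realizations. By Markov's inequality, $A_B=o(1)$ outside a set of realizations of probability $o(1)$. Since $\Ex(\hat f)\le1$, some realization outside this set has $\E[\Ex(\hat f)]\ge1/4-o(1)$.
\end{proof}

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
The upper bounds follow from~\eqref{eq:upper}, whose base is $d^{1+o(1)}$. The quantity $\mathfrak{R}_n$ is non-increasing in $n$ and non-decreasing in $B$. So whenever $k$ meets the condition of case (ii), or of case (iii) for $B=1$, Theorem~\ref{thm:lower} gives $n^\star\ge n_k/d^3$ for $d$ large.

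For fixed rates, take $k=\lfloor r-\sqrt r\rfloor$ in (ii). Then $\lambda^kd\ge\lambda^{-\sqrt r}\to\infty$ and $n_k/d^3=d^{(1-o(1))r}$. For $B=1$, use (iii) in the same way, with $\log\log d/\log(1/\lambda)$ in place of $r$.

For varying rates, the lower bound is trivial if $r<2$. Otherwise take $k=\lfloor r/2\rfloor$, so that $\lambda^kd\ge\sqrt d$. Since $\log(1/\lambda)\ge\eta/\mu$ and $\epsilon\eta/\mu\ge d^{-a}/2$, for $d$ large we have
\[
\frac{\epsilon d}{8k}\ge\frac{\epsilon\eta d}{4\mu\log d}\ge\frac{d^{1-a}}{8\log d}\ge d^{(1-a)/2}.
\]
Hence $n^\star\ge d^{(1-a)k/2-3}\ge d^{(1-a)r/4-4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
For the upper bound, let $k$ be the largest integer with $((d+1)/\lambda)^{k+1}\le n$. Then $\Delta_k^2\le2D^2\lambda^k$, and Theorem~\ref{thm:explicit} gives $\mathfrak{R}_n\le d^{O(1)}\lambda^k$. For the lower bound, let $k$ be the smallest integer with $\lambda^{2k}n_k\ge nd$. Theorem~\ref{thm:lower}(i) gives $\mathfrak{R}_n\ge\lambda^k/10$, using only bounded linear models with $f^\star\in\F_b(B)$.

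Because $\log n\le d^{o(1)}$ and $\log n/\log d\to\infty$, both choices of $k$ exist and satisfy $k=(1+o(1))\log n/\log d$. In particular, the condition on $k$ in Theorem~\ref{thm:lower} holds, and $\lambda^k=d^{-k/r}=n^{-(1+o(1))/r}$. Finally, $d^{O(1)}=n^{o(1/r)}$ because $\log n/\log^2d\to\infty$.
\end{proof}

\end{document}
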